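# A Short Proof of Sub-Gaussian Concentration for Robust Pre-averaging Volatility Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Kim (2018) showed that a Huber-type pre-averaging estimator of integrated volatility has sub-Gaussian concentration when the microstructure noise has only four moments. Their setting is a driftless Itô process with bounded spot volatility, observed at equally spaced times with independent noise, and their threshold is tuned by a population variance. Because the target is random, their proof locates the random roots of two quadratics on a grid and then applies a second concentration inequality. In this paper, we give a short, self-contained proof under the same assumptions. It uses a form of Catoni's inequality that holds for all small shifts at once, so that one exponential moment controls each tail. The resulting bound is non-asymptotic, and its failure probability is $2\delta$, without the earlier factor that grows with the sample size. We also prove the corresponding bound for the bias-corrected estimator.

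**Key words and phrases:** Catoni's inequality; heavy tails; Huber loss; integrated volatility; pre-averaging.

## 1 Introduction

Integrated volatility can be estimated from noisy high-frequency prices by two-scale methods (Zhang et al., 2005), realized kernels (Barndorff-Nielsen et al., 2008) or pre-averaging (Jacod et al., 2009; Christensen et al., 2010). With many assets, such estimates are passed to a regularization procedure such as POET (Fan et al., 2013), whose analysis calls for exponential concentration of each entry. Heavy-tailed noise destroys this concentration. For independent data it can be restored by M-estimation (Catoni, 2012), in particular with the loss of Huber (1964) and a diverging threshold (Fan et al., 2017). Fan and Kim (2018) carried this approach over to pre-averaged returns. Their main result, Theorem 3.1, and its bias-corrected form, Theorem 3.2, give sub-Gaussian concentration under bounded spot volatility and finite fourth moments of the noise.

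The difficulty is that integrated volatility is random, whereas Catoni's method bounds the estimating function at a fixed point. Fan and Kim bound this function between two quadratics, solve for their random roots, and approximate the roots by a grid, paying for a union bound. A second concentration inequality then passes from conditional expectations of the volatility to the volatility itself. The conditional variance bound is obtained by reference to Kim and Wang (2016). Shin et al. (2021) later treated heavier tails with a truncated average, which is a different estimator. Martingale versions of Catoni's bound appear in Wei et al. (2020) and Wang and Ramdas (2022). When uniformity in a data-dependent parameter is needed, Wagenmaker et al. (2022) and Ye et al. (2025) combine a covering with a sensitivity analysis of the estimator.

In this paper, we prove both concentration theorems from one observation about the Huber score $\psi(x)=\operatorname{sign}(x)\min(|x|,1)$:

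$$
\psi(x-s)\le \log(1+x+x^2)-s\qquad\text{for all }x\in\mathbb R\text{ and all }s\le 1/2. \tag{1.1}
$$

The case $s=0$ is the Catoni-type inequality used by Fan and Kim. In (1.1) the shift stays outside the logarithm, so it may depend on the entire sample. We take $x$ to be an observation minus its realized local volatility and noise bias, and put all the randomness of the target into $s$. The quadratics, the grid and the second concentration inequality then disappear. The moment bounds are proved directly, using only standard Itô calculus.

Several ingredients are borrowed. The logarithmic supermartingale is Catoni's device. Splitting overlapping blocks into residue classes goes back to Hoeffding (1963) and is also used by Fan and Kim. The proof of (1.1) replaces a random clipping interval by a fixed one, much as Lugosi and Mendelson (2021) do for the trimmed mean. Rubtsov (2026) uses products of quadratic factors that are valid over ranges of an estimated scale, for independent data and a different estimator.

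## 2 The model set-up

The log-prices $\mathbf X=(X_1,\dots,X_p)^\top$ follow

$$
d\mathbf X(t)=\boldsymbol\mu(t)dt+\boldsymbol\vartheta^\top(t)d\mathbf W^*_t+\boldsymbol\sigma^\top(t)d\mathbf W_t,\qquad 0\le t\le 1, \tag{2.1}
$$

where $\mathbf W^*$ and $\mathbf W$ are independent Brownian motions for a filtration $(\mathcal F_t)$. The spot volatility matrix is $\boldsymbol\gamma=\boldsymbol\vartheta^\top\boldsymbol\vartheta+\boldsymbol\sigma^\top\boldsymbol\sigma$, and the target is $\Gamma_{ij}=\int_0^1\gamma_{ij}(t)dt$. At the times $t_k=k/n$ we observe

$$
Y_i(t_k)=X_i(t_k)+\varepsilon_i(t_k),\qquad k=0,\dots,n. \tag{2.2}
$$

The noise variables are centered, mutually independent, and independent of $\mathbf X$. For each $i$ they are identically distributed with variance $\eta_{ii}$. We put $\eta_{ij}=0$ for $i\ne j$.

## 3 Concentration of the robust volatility estimators

Fix a bandwidth $2\le K\le n$ and a weight function $g$ with $g(0)=g(1)=0$. Write $g_l=g(l/K)$ and

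$$
N=n-K+1,\qquad \phi=\frac1K\sum_{l=0}^{K-1}g_l^2,\qquad \zeta=\sum_{l=0}^{K-1}(g_l-g_{l+1})^2,
$$

and suppose that $\phi>0$. For $k=0,\dots,N-1$, let

$$
Z_i(t_k)=\sum_{l=0}^{K-1}g_l\{Y_i(t_{k+l+1})-Y_i(t_{k+l})\},\qquad Q_{ij}(t_k)=\frac{N}{\phi K}Z_i(t_k)Z_j(t_k).
$$

A *Huber estimator* of data $(Q_k)$ with threshold $\alpha>0$ is any solution $\theta$ of

$$
\sum_k\psi\{(Q_k-\theta)/\alpha\}=0. \tag{3.1}
$$

These solutions are exactly the minimizers of the Huber loss. The robust pre-averaging estimator $\hat\theta_{ij}$ is a Huber estimator of $(Q_{ij}(t_k))$ with threshold $\alpha_{ij}$. It estimates

$$
\theta_{ij,0}=\Gamma_{ij}+\frac{N\zeta}{\phi K}\eta_{ij}.
$$

We use the assumption of Fan and Kim (2018).

**Assumption 1.**

(a) The drift $\boldsymbol\mu$ is zero.

(b) For some positive constants $\nu_\gamma$ and $\nu_\varepsilon$, we have $\gamma_{ii}(t)\le\nu_\gamma$ a.s. and $E\varepsilon_i^4(t_1)\le\nu_\varepsilon^2$ for all $i$ and $t$.

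For $\delta\in(0,1)$, define

$$
\rho=\frac{K\log\delta^{-1}}{N},\qquad \nu=\nu_\gamma+\frac{n\zeta}{\phi K}\nu_\varepsilon,\qquad \bar V_{ij}=\frac1N\sum_{k=0}^{N-1}\operatorname{var}\{Q_{ij}(t_k)\}.
$$

The letter $C$ denotes absolute constants.

**Theorem 3.1.** *Under (2.1), (2.2) and Assumption 1, suppose that $\rho\le1/5$ and take $\alpha_{ij}=\sqrt{\bar V_{ij}/\rho}>0$. Then*

$$
\Pr\left\{|\hat\theta_{ij}-\theta_{ij,0}|\ge C\sqrt{\frac{\nu^4K\log\delta^{-1}}{N\bar V_{ij}}}+\nu_\gamma\frac Kn\right\}\le2\delta. \tag{3.2}
$$

To remove the noise bias, let $\hat\eta_{ii}$ be a Huber estimator, with threshold $\alpha_{\eta,ii}$, of the $n$ variables $\{Y_i(t_{k+1})-Y_i(t_k)\}^2/2$. Let $\bar V_{\varepsilon,ii}$ be the average of their variances, and set

$$
\hat\Gamma_{ij}=\hat\theta_{ij}-\frac{N\zeta}{\phi K}\hat\eta_{ii}\mathbf 1(i=j).
$$

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $n\ge(\nu_\gamma/\nu_\varepsilon)^2$ and take $\alpha_{\eta,ii}=\sqrt{n\bar V_{\varepsilon,ii}/(2\log\delta^{-1})}>0$. Then*

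$$
\Pr\left\{|\hat\eta_{ii}-\eta_{ii}|\ge C\sqrt{\frac{\nu_\varepsilon^4\log\delta^{-1}}{n\bar V_{\varepsilon,ii}}}+\frac{\nu_\gamma}{2n}\right\}\le2\delta \tag{3.3}
$$

*and*

$$
\Pr\left\{|\hat\Gamma_{ij}-\Gamma_{ij}|\ge C\sqrt{\frac{\nu^4K\log\delta^{-1}}{N\bar V_{ij}}}+\nu_\gamma\frac Kn\right\}\le4\delta. \tag{3.4}
$$

**Remark 1.** These results contain Theorems 3.1 and 3.2 of Fan and Kim (2018), with the same estimators and thresholds. Those authors take $n$ large and assume $K\log\delta^{-1}/n\to0$. Their proof takes $N$ to be a multiple of $K$, so that $K\le N$; this inequality is automatic when $\delta$ stays away from 1. Hence $\rho\le1/5$ for large $n$. Their failure probabilities in (3.2)–(3.4) are $3\sqrt{N/K}\,\delta$, $2\sqrt n\,\delta$ and $4\sqrt{N/K}\,\delta$. We do not need their condition $n/K^2=O(1)$. Positivity of the thresholds is required only to define the estimators, and no further lower bound on the variances is assumed.

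**Remark 2.** Suppose that $g$ is a fixed nonzero Lipschitz function, $K\asymp n^{1/2}$, $p\ge2$, $\log p=o(n^{1/2})$, and the $\bar V_{ij}$ are bounded away from zero. Then $\nu$ is bounded. For large $n$, (3.4) with $\delta=1/(4p^3)$ shows that $\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|$ is at most a constant times $\sqrt{\log p/n^{1/2}}$, with probability at least $1-p^{-1}$. This supplies the hypothesis (4.2) of Fan and Kim's Theorem 4.1 on POET. That theorem concerns an arbitrary input estimator, and we do not reprove it.

## 4 Proofs

### 4.1 The Huber estimator around a random center

**Lemma 4.1.** *Inequality (1.1) holds. Moreover, for $0<\alpha\le a$ and $u\in\mathbb R$,*

$$
\psi\left(\frac{u-(a-\alpha)}{\alpha}\right)\le\psi\left(\frac ua\right). \tag{4.1}
$$

**Proof.** The number $\psi(x-s)+s$ is $x$ clipped to $[s-1,s+1]$. For $s\le1/2$ it is therefore at most $y$, the value of $x$ clipped to $[-1/2,3/2]$. Now

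$$
e^y\le1+y+y^2\le1+x+x^2 .
$$

The first inequality holds because $(e^y-1-y)/y^2$ is increasing and is less than 1 at $y=3/2$. The second holds because $|y+1/2|\le|x+1/2|$. This proves (1.1).

For $u\ge a$, the right side of (4.1) equals 1. For $u<a$, the arguments of $\psi$ satisfy $1-(a-u)/\alpha\le1-(a-u)/a$. ∎

Inequality (4.1) is needed only for small thresholds. In the next proposition, the centers $R_k$ need not be predictable.

**Proposition 4.1.** *Let $(\mathcal G_k)$ be a filtration, let $K,N\ge1$ be integers, and let $v>0$ be a constant. For $k=0,\dots,N-1$, suppose that $Q_k=R_k+\xi_k$, where $\xi_k$ is $\mathcal G_{k+K}$-measurable and*

$$
|R_k|\le v,\qquad E(\xi_k\mid\mathcal G_k)=0,\qquad E(\xi_k^2\mid\mathcal G_k)\le v^2 .
$$

*Let $\bar R=N^{-1}\sum_kR_k$, $\alpha>0$, $\delta\in(0,1)$ and $\rho=K\log\delta^{-1}/N\le1/5$. Then, with probability at least $1-2\delta$, every solution of (3.1) satisfies*

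$$
|\theta-\bar R|<\frac{80v^2}{\alpha\vee8v}+\alpha\rho .
$$

**Proof.** Put

$$
a=\alpha\vee8v,\qquad b=\frac{v^2}{a}+a\rho,\qquad x_k=\frac{\xi_k}{a},\qquad S=\sum_k\log(1+x_k+x_k^2).
$$

For $m=0,\dots,K-1$, let $P_m$ be the product of the positive factors $(1+x_k+x_k^2)e^{-v^2/a^2}$ over $k\equiv m\pmod K$. The $k$th factor is $\mathcal G_{k+K}$-measurable and has conditional mean at most 1 given $\mathcal G_k$. Successive conditioning gives $EP_m\le1$. By the arithmetic–geometric mean inequality,

$$
E\exp\left(\frac{S-Nv^2/a^2}{K}\right)=E\prod_mP_m^{1/K}\le\frac1K\sum_mEP_m\le1 .
$$

By Markov's inequality, with probability at least $1-\delta$,

$$
S<Nv^2/a^2+K\log\delta^{-1}=Nb/a. \tag{4.2}
$$

The rest of the argument is pathwise. The shifts $s_k=(\bar R+b-R_k)/a$ sum to $Nb/a$, and

$$
s_k\le\frac{2v}{a}+\frac{v^2}{a^2}+\rho\le\frac14+\frac1{64}+\frac15<\frac12 .
$$

Let $\theta\ge\bar R+b+(a-\alpha)$. On the event (4.2), monotonicity of $\psi$, (4.1) and (1.1) give

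$$
\sum_k\psi\left(\frac{Q_k-\theta}{\alpha}\right)\le\sum_k\psi\left(\frac{Q_k-\bar R-b}{a}\right)=\sum_k\psi(x_k-s_k)\le S-\frac{Nb}{a}<0 .
$$

So every solution of (3.1) satisfies

$$
\theta-\bar R<b+a-\alpha=\frac{v^2}{a}+\alpha\rho+(1+\rho)(a-\alpha)\le\frac{80v^2}{a}+\alpha\rho .
$$

The last step uses $a-\alpha\le64v^2/a$, which holds because either $a=\alpha$ or $a=8v$. Since $\psi$ is odd, the same argument for $-Q_k$ gives the lower bound. ∎

### 4.2 Moments of one block

Let $\mathcal G_k$ be the completed $\sigma$-field generated by $\mathbf X$ and the noise up to time $t_k$, and let $\mathcal G_{-1}$ be trivial. Write $E_k=E(\cdot\mid\mathcal G_k)$.

**Lemma 4.2.** *Let $w_0,\dots,w_K$ be real weights with $w_0=w_K=0$, and put $D=\sum_{l=0}^{K-1}(w_l-w_{l+1})^2$. For $-1\le k\le n-K$, define*

$$
Z_i=\sum_{l=1}^{K-1}w_l\{Y_i(t_{k+l+1})-Y_i(t_{k+l})\},\qquad U=\sum_{l=1}^{K-1}w_l^2\int_{t_{k+l}}^{t_{k+l+1}}\gamma_{ij}(t)dt+D\eta_{ij}.
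$$

*Suppose that Assumption 1 holds and that $\kappa\ge0$ satisfies $E\varepsilon_i^4\vee E\varepsilon_j^4\le\kappa^2$. Put $A=\nu_\gamma n^{-1}\sum_lw_l^2$ and $B=\kappa D$. Then $Z_iZ_j-U$ is $\mathcal G_{k+K}$-measurable, and*

$$
|U|\le A+B,\qquad E_k(Z_iZ_j-U)=0,\qquad E_k(Z_iZ_j)^2\le3(A+B)^2 .
$$

*In particular, $E_k(Z_iZ_j-U)^2\le8(A+B)^2$.*

**Proof.** Measurability holds because $\gamma_{ij}dt=d[X_i,X_j]$. The bound on $U$ follows from $|\gamma_{ij}|\le\nu_\gamma$ and $|\eta_{ij}|\le\kappa$.

Let $w(t)=w_l$ on $(t_{k+l},t_{k+l+1}]$ for $1\le l<K$, and $w(t)=0$ elsewhere. Summation by parts gives $Z_i=M_i(1)+e_i$, where

$$
M_i(t)=\int_0^tw\,dX_i,\qquad e_i=\sum_{l=0}^{K-1}(w_l-w_{l+1})\varepsilon_i(t_{k+l+1}).
$$

The pair $(e_i,e_j)$ is centered and independent of $\sigma(\mathbf X)\vee\mathcal G_k$. Expanding the sums gives $Ee_ie_j=D\eta_{ij}$, $Ee_i^2\le B$ and $Ee_i^4\le3B^2$.

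Put $A(t)=\nu_\gamma\int_0^tw^2$, so that $A(1)=A$. Itô's isometry gives

$$
E_kM_i(1)=0,\qquad E_kM_i(1)M_j(1)=E_k\int_0^1w^2\gamma_{ij}\,dt,\qquad E_kM_i(t)^2\le A(t).
$$

Itô's formula, with localization and Fatou's lemma, then gives

$$
E_kM_i(1)^4\le6\int_0^1E_kM_i(t)^2\,dA(t)\le3A^2 .
$$

These relations hold first conditionally on $\mathcal F_{t_{k+1}}$. They pass to $E_k$ by the tower property, since the variables are functions of $\mathbf X$ and the noise is independent of $\mathbf X$.

It follows that $E_kZ_iZ_j=E_kU$ and $E_kZ_i^4\le3A^2+6AB+3B^2$. The same bound holds for $Z_j$, and the Cauchy–Schwarz inequality bounds $E_k(Z_iZ_j)^2$. The last assertion follows from $(x-y)^2\le2x^2+2y^2$. ∎

### 4.3 Proofs of Section 3

**Proof of Theorem 3.1.** Apply Lemma 4.2 with $w_l=g_l$ and $\kappa=\nu_\varepsilon$, and let $R_k=NU/(\phi K)$ for the $k$th block. Since $N(A+B)/(\phi K)\le\nu$, Proposition 4.1 applies to $Q_{ij}(t_k)$ with $v=3\nu$. The lemma also gives $\bar V_{ij}\le3\nu^2$, so $\alpha_{ij}\rho=\bar V_{ij}/\alpha_{ij}\le3\nu^2/\alpha_{ij}$. Thus, with probability at least $1-2\delta$,

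$$
|\hat\theta_{ij}-\bar R|<\frac{723\,\nu^2}{\alpha_{ij}}=723\sqrt{\frac{\nu^4K\log\delta^{-1}}{N\bar V_{ij}}} .
$$

Summing over the blocks gives

$$
\bar R=\sum_{l=0}^{K-1}\frac{g_l^2}{\phi K}\int_{t_l}^{t_{l+N}}\gamma_{ij}(t)dt+\frac{N\zeta}{\phi K}\eta_{ij}.
$$

The weights $g_l^2/(\phi K)$ sum to one, and each interval $[t_l,t_{l+N}]$ omits a part of $[0,1]$ of length $(K-1)/n$. Hence $|\bar R-\theta_{ij,0}|\le\nu_\gamma K/n$, and (3.2) follows. ∎

**Proof of Theorem 3.2.** We drop the subscript $ii$ from $\hat\eta,\eta,\alpha_\eta$ and $\bar V_\varepsilon$. Put

$$
\kappa=(E\varepsilon_i^4)^{1/2},\qquad h=\kappa+\frac{\nu_\gamma}{2n}\le2\nu_\varepsilon,\qquad \rho_\eta=\frac{2\log\delta^{-1}}{n}\le\rho .
$$

A single return is a block of length two with weights $(0,1,0)$. Apply Lemma 4.2 to these blocks, for $k=-1,\dots,n-2$, with centers $R_k=U/2$. It gives $\bar V_\varepsilon\le3h^2$ and $\bar R=\eta+\Gamma_{ii}/(2n)$. Proposition 4.1, with $(K,N,v)$ replaced by $(2,n,3h)$, shows that with probability at least $1-2\delta$,

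$$
|\hat\eta-\eta|<\frac{720h^2}{\alpha_\eta\vee24h}+\alpha_\eta\rho_\eta+\frac{\nu_\gamma}{2n}. \tag{4.3}
$$

Since $\alpha_\eta\rho_\eta=\bar V_\varepsilon/\alpha_\eta\le3h^2/\alpha_\eta$, this proves (3.3).

For $i\ne j$, (3.4) follows from (3.2). So let $i=j$. We may assume $\delta<1/4$, and then $\nu_\gamma/n\le\nu_\varepsilon/\sqrt n\le\nu_\varepsilon\sqrt{\rho_\eta}$. Writing $\Delta$ for a one-step increment and conditioning on the noise, we have

$$
\operatorname{var}\{(\Delta Y_i)^2\}\ge\operatorname{var}\{(\Delta\varepsilon_i)^2\}=2\kappa^2+2\eta^2 .
$$

Thus $\kappa^2\le2\bar V_\varepsilon$, and so $h^2\le4\bar V_\varepsilon+h\nu_\gamma/n$. Substituting this in (4.3) gives

$$
|\hat\eta-\eta|\le C\left(\sqrt{\bar V_\varepsilon\rho_\eta}+\frac{\nu_\gamma}{n}\right)\le C\nu_\varepsilon\sqrt\rho .
$$

Since $\alpha_{ii}\sqrt\rho=\bar V_{ii}^{1/2}\le\sqrt3\,\nu$, we obtain

$$
\frac{N\zeta}{\phi K}|\hat\eta-\eta|\le C\nu\sqrt\rho\le\frac{C\nu^2}{\alpha_{ii}} .
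$$

A union bound with (3.2) proves (3.4). ∎
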